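# How Many Analytes Can a Droplet Count? Sharp Asymptotics for Extreme Compressed Sensing of Poisson Rates at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector problem with Poisson signals (MMVP), a sample containing $k$ of $N$ possible analytes is split into $D$ droplets, and each droplet is read by one of $G$ groups of $M$ linear sensors. The model was proposed as an alternative to limiting dilution, which counts at most one analyte per droplet. We determine how much can be gained. Let $s$ be the signal-to-noise ratio (SNR) and $C=\frac M2\log(1+s)$. We prove that the minimax squared error, optimized over all random sensing matrices, all sample concentrations and all estimators, is
$$(1+o(1))\,\frac{\log\big(k/(GC)\big)}{DC}.$$
This holds when $C\gg\log k$, $GC\le k^{1-\Omega(1)}$, $s\to\infty$ arbitrarily slowly, $N$ and $D$ are polynomial in $k$, and $DC\gg k\log k$. It extends to $GC=o(k)$ under stronger conditions on $s$ and $D$. A nonadaptive protocol comes within any fixed factor $1+\varepsilon$ of this error in time polynomial in $k$ and $s$. The lower bound is nonasymptotic and does not require high SNR. It rests on a monotonicity law: at a given SNR, the Fisher information in the null space of any sensing matrix saturates as the sample is concentrated.

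## I. Introduction

Digital assays count cells or molecules by distributing a sample over many droplets. The usual protocol dilutes the sample until few droplets hold more than one analyte, so the number of droplets limits the precision. Kota, LeJeune, Drezek and Baraniuk [1] proposed loading several analytes into each droplet and separating them by compressed sensing (CS). They proved that the Poisson rates can be identifiable with $M<k$ sensors, and they recovered the rates in simulations with their SPoRe algorithm. They asked for a recovery guarantee relating the system parameters.

Behind that request is a design question. A concentrated sample puts more analytes in each droplet but makes them harder to separate. If the designer may choose both the sensors and the concentration, how many analytes can one droplet effectively count?

We write the Poisson rates as $\tau\boldsymbol\theta$. The designer chooses the *load* $\tau>0$, and the unknown *composition* $\boldsymbol\theta$ lies in
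$$\Theta=\{\boldsymbol\theta\in\mathbb R_+^N:\ \|\boldsymbol\theta\|_0\le k,\ \|\boldsymbol\theta\|_1\le1\},\qquad N\ge k.$$
Each sensor group reads $D/G$ droplets, where $G$ divides $D$. A droplet $d$ in group $g$ gives
$$\mathbf y_d=\boldsymbol\Phi^{(g)}\mathbf x_d+\mathbf b_d,\qquad \mathbf x_d\sim\mathrm{Poisson}(\tau_d\boldsymbol\theta),\tag{1}$$
where $\mathbf b_d\in\mathbb R^M$ is white Gaussian noise of variance $\tau_d/s$. The counts and noise are drawn independently for each droplet. The columns of the sensing matrices satisfy
$$\frac1G\sum_{g=1}^G\|\boldsymbol\phi^{(g)}_n\|_2^2\le M\quad\text{for all }n.\tag{2}$$
Thus, at every load, the signal variance averaged over sensors and groups is at most $s$ times the noise variance. This models sensors with a finite dynamic range. Section III-D treats noise of fixed variance.

A *protocol* consists of possibly random matrices satisfying (2), a rule for choosing each load from the earlier measurements, and an estimator $\widehat{\boldsymbol\theta}$. Loads may be arbitrarily large. The minimax risk is
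$$R^*=\inf_{\text{protocols}}\ \sup_{\boldsymbol\theta\in\Theta}\ \mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2,$$
where the expectation includes the randomness of the protocol. If counts of total load $T$ were observed directly, the empirical rates would have worst-case risk $1/T$. We therefore call $1/(DR^*)$ the *yield*: the number of analytes effectively counted per droplet.

### A. Contributions and Findings

Let
$$C=\frac M2\log(1+s),\qquad L=\log\frac{k}{GC}.$$
Our main result, Theorem III.5, is that **the yield is $(1+o(1))\,C/L$**. It assumes $C\gg\log k$ and $GC\ll k$, polynomially bounded $N$ and $D$, and growth conditions on $s$ and $D$. When $GC\le k^{1-\Omega(1)}$, those conditions are only $s\to\infty$ and $DC\gg k\log k$. The proof has three parts.

**1:** A saturation law for the Fisher information of Poisson signals, valid for every sensing matrix and every Gaussian noise level (Section III-A).

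**2:** A nonasymptotic lower bound on $R^*$ for $GC<k/e$, valid even when the support is known (Section III-B).

**3:** A protocol with nonnegative sensors and a fixed dilution series that approaches this bound, under the assumptions above, without knowing the support (Sections II and III-C).

In this regime, multi-analyte capture beats limiting dilution by an unbounded factor, and the yield does not depend on $N$ to first order.

### B. Previous Work

Estimating Poisson rates from linear aggregates goes back to network tomography [2] and is closely related to decompounding [3]. Duval and Hoffmann [4] computed the asymptotic Fisher information of a compound Poisson process with jumps $\pm1$ across sampling scales. For MMVP, [1] gives identifiability, an expression for the loss of Fisher information, and an analysis at small rates. We know of no earlier bound that holds simultaneously over all sensing matrices and all loads.

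The closest rates come from distributed estimation, where each of $D$ users compresses $n$ samples from a $k$-ary distribution into $\ell$ bits. Acharya et al. [5] studied this problem in total variation, and Yuan, Guo and Huang [6] studied other losses. The squared errors achieved in [6] have order $\log(1+k/n)/(D\ell)$ for $k/2^\ell\le n<k$ and $k/(Dn\ell)$ for $n\ge k$, provided $D$ is large and these exceed $1/(Dn)$. Our formula resembles the first rate. Those protocols, however, use nonlinear encoders that vary between users, and their error tends to zero as $n$ grows. With few groups of linear sensors, we show that the improvement stops, and we find the constant at which it stops.

Several of our tools have precedents. Barnes and Özgür [7] bound Fisher information by mutual information for sub-Gaussian scores and then apply the van Trees inequality [8]. We need a version for rare Poisson counts. Our saturation law uses the Poisson chaos expansion [9] and is related to projection arguments for Fisher information in the central limit theorem [10]. Our algorithm locates the support before estimating the rates, as in [11], and divides the sensors into blocks that each resolve several analytes, as in $T$-fold ALOHA [12].

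## II. Serial Dilution Decoding Algorithm

### A. Notation

Logarithms are natural. We write $\mathcal N(\boldsymbol\Phi)$ for the null space of $\boldsymbol\Phi$, $I(\cdot\,;\cdot)$ for mutual information, and $\mathbf z^{-n}$ for $\mathbf z$ with its $n$th entry set to zero. We put $\beta=(\log k)/L$.

### B. Algorithm

The algorithm has a small parameter $\eta\in(0,1/16]$ and a large parameter $A$. Set
$$c_0=\tfrac12\log(1+s),\quad m=\Big\lceil\frac{A\log k}{c_0}\Big\rceil,\quad c=mc_0,\quad B=G\Big\lfloor\frac Mm\Big\rfloor,\quad \tau=(1-8\eta)\frac{Bc}{L}.$$

**Sensors.** Form $\lfloor M/m\rfloor$ disjoint blocks of $m$ sensors in each group, giving $B$ blocks in all. Assign each analyte $n$ to an independent uniform block $h(n)$. Its responses on that block are i.i.d. uniform on $[0,\sqrt B]$, and all its other responses are zero. Condition (2) holds because $mB\le GM$.

**Loads.** Let $D'=D/G$ and $J=\lceil\log_2k\rceil$. Each group reads:

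- $\lceil\eta D'\rceil$ *pilot* droplets at load $\tau/(A\beta^2)$;
- $\lceil\eta2^{-j}D'\rceil$ *level-$j$* droplets at load $2^{-j}\tau$, for $1\le j\le J$;
- its remaining droplets, called *level 0*, at load $\tau$.

**Block decoder.** Given a list $\mathcal L$ of analytes, define the cost of $\mathbf z\in\mathbb Z_+^N$ by
$$\ell_{\mathcal L}(\mathbf z)=\sum_{n:\,z_n\ge1}\Big[w_n+2\log\big(1+\min\{z_n,k^2\}\big)\Big],\qquad w_n=\begin{cases}(1+\eta)L,&n\in\mathcal L,\\2\log N,&n\notin\mathcal L.\end{cases}$$
An *$\mathcal L$-candidate* for a block is a vector in $\{0,\dots,k^2\}^N$ that is supported on the analytes of that block and costs at most $(1-2\eta)c$. The decoder returns a candidate whose squared residual on the $m$ sensors of the block is at most $4c\tau/s$. It returns an erasure if there is none, or if the block contains more than $2k/B$ members of $\mathcal L$.

**Algorithm 1: Serial dilution decoding**

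1. Decode every block of every pilot droplet with the empty list. Let $\mathcal L$ be the union of the decoded supports.
2. Decode every block of every other droplet with the list $\mathcal L$.
3. *Accept* a non-pilot droplet for analyte $n$ if its group contains block $h(n)$ and that block decodes to some $\mathbf z$ with $\ell_{\mathcal L}(\mathbf z^{-n})\le(1-3\eta)c$.
4. Return $\widehat\theta_n=\min\{1,\ \sum_d z_{n,d}/\sum_d\tau_d\}$, with both sums over the droplets accepted for $n$. Return $0$ if there are none.

Crowded droplets are the ones that fail to decode, so averaging all decoded droplets would bias the estimate. Step 3 avoids this by ignoring the count of analyte $n$ when deciding whether to use a droplet for $n$. The diluted levels protect analytes that happen to share a block with many abundant ones.

### C. Practical Considerations

All sensors and loads are fixed before any data are seen. The algorithm needs $k$, $s$ and an upper bound on the total concentration, which we normalized to one. It needs no lower bound on the nonzero rates. The exponent of its running time grows with $A$, and we have not tuned it for small systems.

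## III. Theory and Analysis

We first control the information in one droplet at all loads. We then derive the lower bound and match it with Algorithm 1. The proofs of III.1–III.4 are in the Appendix.

### A. Saturation of Fisher Information

Consider one droplet $\mathbf y=\boldsymbol\Phi\mathbf x+\mathbf b$ with $\boldsymbol\Phi\in\mathbb R^{M\times k}$, rates $\boldsymbol\lambda\in(0,\infty)^k$ and noise variance $v>0$. Let $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\lambda)$ and $\mathbf W=\mathbb E\operatorname{Cov}(\mathbf x\mid\mathbf y)$. The posterior has full support, so $\mathbf W\succ0$.

The score of $\mathbf y$ is $\boldsymbol\Lambda^{-1}(\mathbb E[\mathbf x\mid\mathbf y]-\boldsymbol\lambda)$. Hence the Fisher information for $\boldsymbol\lambda$ is
$$\mathcal I(\boldsymbol\lambda,v)=\boldsymbol\Lambda^{-1}(\boldsymbol\Lambda-\mathbf W)\boldsymbol\Lambda^{-1}.$$
We compare it with the precision that the measurement adds to the prior,
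$$\mathbf Q(\boldsymbol\lambda,v)=\mathbf W^{-1}-\boldsymbol\Lambda^{-1}.$$

**Theorem III.1 (Saturation).** *Let $0<\rho\le1$, $0<\boldsymbol\lambda'\le\rho\boldsymbol\lambda$ entrywise, and $0<v'\le\rho v$. For every $\boldsymbol\Phi$ and every $\mathbf u\in\mathcal N(\boldsymbol\Phi)$,*
$$\mathbf u^\top\mathcal I(\boldsymbol\lambda,v)\mathbf u\ \le\ \mathbf u^\top\mathbf Q(\boldsymbol\lambda,v)\mathbf u\ \le\ \rho^2\,\mathbf u^\top\mathbf Q(\boldsymbol\lambda',v')\mathbf u.$$

The information about $\boldsymbol\theta$ at load $\tau$ is $\tau^2\mathcal I(\tau\boldsymbol\theta,\tau/s)$. Under direct observation it would grow linearly in $\tau$. On the null space, the theorem bounds it by $\tau^2\mathbf Q(\tau\boldsymbol\theta,\tau/s)$ and shows that this bound is *nonincreasing* in $\tau$. An estimate at one dilute load therefore controls every higher load.

### B. A Lower Bound for All Protocols

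At dilute loads we use the following inequality.

**Proposition III.2 (Rare Counts).** *If all $\lambda_n\le\mu<1/e$, then*
$$\operatorname{tr}(\boldsymbol\Lambda-\mathbf W)\le\kappa(\mu)\,I(\mathbf x;\mathbf y),\qquad\kappa(\mu)=\frac{1+2\sqrt\mu}{\log(1/\mu)-1}.$$

**Theorem III.3 (Lower Bound).** *Suppose $GC<k/e$, and let $\kappa=\kappa(GC/k)$. For every $\delta\in(0,1)$,*
$$R^*\ \ge\ \frac{\Big(1-\dfrac{GM}k-\dfrac{\kappa}{\delta(1-\delta)}\Big)_+^2}{\dfrac{\kappa DC}{(1-\delta)^3}+\dfrac{4\pi^2k}{\delta^2}}.$$
*In particular, $R^*\ge(1-o(1))L/(DC)$ whenever $GM=o(k)$, $GC=o(k)$ and $DC/(kL)\to\infty$. Both bounds hold even if the support is known.*

Some restriction on $GM$ is necessary. If $GM\ge2k$, we can make the stacked sensing matrix injective on $k$-sparse vectors. Since $\mathbf y_d/\tau_d\to\boldsymbol\Phi^{(g)}\boldsymbol\theta$ as $\tau_d\to\infty$, classical CS then gives $R^*=0$.

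### C. The Yield of a Droplet

Consider a sequence of problems with $k\to\infty$ such that, for a fixed $a\ge1$,
$$N,D\le k^a,\qquad\frac C{\log k}\to\infty,\qquad\frac{GC}k\to0,\qquad\frac{\log s}{\log(2\beta)}\to\infty,\qquad\frac{DC}{kL\beta^7}\to\infty.\tag{3}$$
Here $1\le\beta\le\log k$ for large $k$. If $GC\le k^{1-\Omega(1)}$, then $\beta$ is bounded, and the last two conditions become $s\to\infty$ and $DC\gg k\log k$.

**Theorem III.4 (Recovery Guarantee).** *Assume (3) and fix $\varepsilon>0$. There are $\eta$ and $A$, depending only on $a$ and $\varepsilon$, such that for all large $k$, Algorithm 1 satisfies*
$$\sup_{\boldsymbol\theta\in\Theta}\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\le(1+\varepsilon)\frac L{DC}$$
*and uses $\sqrt s\,k^{O_{a,\varepsilon}(1)}$ arithmetic operations.*

Under (3) we have $s\to\infty$, so $GM=o(GC)=o(k)$. Theorems III.3 and III.4 therefore both apply, and together they give our main result.

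**Theorem III.5 (Yield of a Droplet).** *Under (3),*
$$R^*=(1+o(1))\,\frac{\log\big(k/(GC)\big)}{DC}.$$

A uniform composition on $k$ analytes has squared norm $1/k$, so the useful range is $R^*=o(1/k)$. By Theorem III.3, this requires $DC\gg kL$. When $GC\le k^{1-\Omega(1)}$, the lower limit on $D$ in (3) thus excludes only sample sizes that are too small for any protocol to reach this range.

### D. Consequences for System Design

**Dilution.** A protocol whose loads never exceed one has risk at least $(1-o(1))/D$ when $D\gg k$ (Appendix C). Under (3), multi-analyte capture improves on this by the factor $C/L\to\infty$. Conversely, in the asymptotic regime of Theorem III.3, no protocol attains yield one unless $C\ge(1-o(1))L$.

**Sensors and groups.** The authors of [1] advise increasing $M$ before $G$, and Theorem III.5 quantifies this advice. Under (3), doubling $M$ doubles the yield to first order, while doubling $G$ multiplies it by $1+o(1)$.

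**Likelihood methods.** Algorithm 1 makes hard decisions about individual droplets. Under (3), no likelihood method can improve its worst-case risk by more than a factor $1+\varepsilon+o(1)$, even with different sensors and loads.

**Fixed noise variance.** The simulations in [1] use entries in $[0,1]$ and a fixed noise variance $\sigma^2$. Suppose loads up to $\tau_{\max}\ge k$ are allowed. This system is a noisier version of (1) with $s=\tau_{\max}/\sigma^2$, so Theorem III.3 applies with that $s$. Theorem III.4 applies with $s=1/\sigma^2$. Indeed, after dividing the sensors by $\sqrt B$, its proof needs only a noise variance of at most $\tau/(Bs)$, and $\tau\ge B$. The leading constants of the two bounds agree when $\log\tau_{\max}=o(\log(1/\sigma))$.

## IV. Discussion

Under (3), a droplet is worth $C/L$ directly counted analytes. The formula has a simple reading. A droplet carries $C$ nats, and it takes about $L$ nats to name an analyte among those assigned to its sensor group. A counting argument suggests this limit for methods that decode individual droplets. Theorem III.1 extends it to methods that infer the rates from droplets too crowded to decode.

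Several cases remain open. We have not matched the lower bound at bounded SNR or when $C=O(\log k)$. Under a fixed noise variance, our constants agree only at very low noise. When $GC$ is comparable to $k$ and $GM=o(k)$, we conjecture that the yield is asymptotically $k\lambda/G$, where $\mathrm{Poisson}(\lambda)$ has entropy $GC/k$.

## Appendix

### A. Proof of Theorem III.1

Let $\mathbf H=\mathbf I-\boldsymbol\Lambda^{-1/2}\mathbf W\boldsymbol\Lambda^{-1/2}$, so that $0\preceq\mathbf H\prec\mathbf I$. Then
$$\boldsymbol\Lambda^{1/2}\mathcal I\boldsymbol\Lambda^{1/2}=\mathbf H\preceq\mathbf H(\mathbf I-\mathbf H)^{-1}=\boldsymbol\Lambda^{1/2}\mathbf Q\boldsymbol\Lambda^{1/2},\tag{4}$$
which is the first inequality.

For the second, work in $L^2(\mathbf x,\mathbf b)$. Let $\Pi$ project onto the orthogonal complement of the affine functions of $(\mathbf x,\mathbf b)$. Put $\psi=\mathbf u^\top\boldsymbol\Lambda^{-1}(\mathbf x-\boldsymbol\lambda)$ and $q=\mathbf u^\top\mathbf Q\mathbf u$.

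**Lemma A.1.** *Every square-integrable function $f$ of $\mathbf y$ satisfies $(\mathbb E[\psi f])^2\le q\|\Pi f\|^2$. For $f_*=\mathbf u^\top\mathbf W^{-1}\mathbb E[\mathbf x\mid\mathbf y]$, we have $\mathbb E[\psi f_*]=\|\Pi f_*\|^2=q$.*

*Proof.* The variable $\zeta=\mathbf u^\top\mathbf W^{-1}(\mathbf x-\mathbb E[\mathbf x\mid\mathbf y])$ is orthogonal to all functions of $\mathbf y$. It satisfies
$$\|\zeta\|^2=\mathbf u^\top\mathbf W^{-1}\mathbf u,\qquad\mathbb E[\zeta\mathbf x]=\mathbf u,\qquad\mathbb E[\zeta\mathbf b]=\mathbb E[\zeta\mathbf y]-\boldsymbol\Phi\mathbf u=\mathbf 0.$$
Its affine part is therefore $\psi$, and $\|\Pi\zeta\|^2=\|\zeta\|^2-\|\psi\|^2=q$. From $\mathbb E[\zeta f]=0$ we get $\mathbb E[\psi f]=-\mathbb E[\Pi\zeta\,\Pi f]$. Cauchy–Schwarz gives the first claim, and $\Pi f_*=-\Pi\zeta$ gives the second. ∎

Write $(\mathbf x,\mathbf b)=(\mathbf x',\mathbf b')+(\mathbf x'',\mathbf b'')$, with independent summands having parameters $(\boldsymbol\lambda',v')$ and $(\boldsymbol\lambda-\boldsymbol\lambda',v-v')$. Primed symbols refer to the droplet $\mathbf y'=\boldsymbol\Phi\mathbf x'+\mathbf b'$.

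**Lemma A.2.** *If $f$ is a square-integrable function of $\mathbf y$, then $f'=\mathbb E[f\mid\mathbf x',\mathbf b']$ is a function of $\mathbf y'$, and*
$$\mathbb E[\psi'f']=\mathbb E[\psi f],\qquad\|\Pi'f'\|^2\le\rho^2\|\Pi f\|^2.$$

*Proof.* By linearity, $\mathbf y$ is $\mathbf y'$ plus a vector independent of $(\mathbf x',\mathbf b')$. This gives the first claim.

For $\alpha\in\mathbb Z_+^{k+M}$, let $P_\alpha$ be the coefficient of $(\mathbf t,\boldsymbol\xi)^\alpha$ in
$$e^{\boldsymbol\xi^\top\mathbf b-v\|\boldsymbol\xi\|^2/2}\prod_n(1+t_n)^{x_n}e^{-t_n\lambda_n}.$$
These products of Charlier and Hermite polynomials form an orthogonal basis of $L^2(\mathbf x,\mathbf b)$, with
$$\|P_\alpha\|^2=(\lambda_1,\dots,\lambda_k,v,\dots,v)^\alpha/\alpha!.$$
Those with $|\alpha|\le1$ span the affine functions.

The generating function is the product of its versions for the two summands, and each has mean one. Hence $\mathbb E[P_\alpha\mid\mathbf x',\mathbf b']=P'_\alpha$. If $f=\sum f_\alpha P_\alpha$, it follows that $f'=\sum f_\alpha P'_\alpha$. Both $\mathbb E[\psi f]$ and $\mathbb E[\psi'f']$ equal $\sum_{n\le k}u_nf_{\mathbf e_n}$. Finally, $\|P'_\alpha\|^2\le\rho^{|\alpha|}\|P_\alpha\|^2$, and the projections keep only the terms with $|\alpha|\ge2$. ∎

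Apply Lemma A.2 to $f_*$, and then Lemma A.1 to the primed droplet:
$$q^2=(\mathbb E[\psi'f_*'])^2\le q'\|\Pi'f_*'\|^2\le\rho^2q'q.$$
Thus $q\le\rho^2q'$. ∎

### B. Proof of Proposition III.2

Fix $n$ and write $\lambda=\lambda_n$, $z(\mathbf y)=\mathbb E[x_n\mid\mathbf y]$, $Z=z(\mathbf y)$ and $V=\operatorname{Var}Z$. We show that $V\le\kappa(\mu)I(x_n;\mathbf y)$. Summing over $n$ then proves the proposition, since independence of the counts gives $\sum_nI(x_n;\mathbf y)\le I(\mathbf x;\mathbf y)$. We may assume $V>0$.

Let $p$ be the density of $\mathbf y$. The Poisson identity $\mathbb E[x_nF(\mathbf x)]=\lambda\,\mathbb EF(\mathbf x+\mathbf e_n)$ gives
$$z(\mathbf y)=\lambda\frac{p(\mathbf y-\boldsymbol\phi_n)}{p(\mathbf y)},\qquad\mathbb E[x_n(x_n-1)\mid\mathbf y]=z(\mathbf y)\,z(\mathbf y-\boldsymbol\phi_n).$$
The posterior variance is nonnegative everywhere, so $z(\mathbf y+\boldsymbol\phi_n)\le z(\mathbf y)+1$. For nondecreasing $F\ge0$, it follows that
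$$\mathbb E[ZF(Z)]=\lambda\,\mathbb EF\big(z(\mathbf y+\boldsymbol\phi_n)\big)\le\lambda\,\mathbb EF(Z+1).$$
Take $Y=Z-\lambda$, $t=\sqrt\lambda/2$ and $F(z)=(z-\lambda)(z-\lambda-1-t)_+$. Using $(Y-t)_+\le Y^2/(4t)$,
$$\mathbb E[ZY^2]-(\lambda+1+t)V\le\mathbb E[ZF(Z)]\le\lambda\,\mathbb E[(Y+1)(Y-t)_+]\le\lambda\Big(1+\frac1{4t}\Big)V.$$
Hence $\mathbb E[ZY^2]/V\le\lambda+\gamma$, where $\gamma=1+\sqrt\lambda+\lambda\le1+2\sqrt\lambda$.

By the Donsker–Varadhan inequality with a linear test function, any law with mean $z$ has divergence from $\mathrm{Poisson}(\lambda)$ at least
$$z\log\frac z\lambda-z+\lambda=(z-\lambda)^2\chi(z),\qquad\chi(z)=\int_0^1\frac{(1-u)\,du}{\lambda+u(z-\lambda)}.$$
The function $\chi$ is convex and decreasing. Jensen's inequality with weights $Y^2/V$ therefore gives
$$I(x_n;\mathbf y)\ge\mathbb E[Y^2\chi(Z)]\ge V\chi(\lambda+\gamma)\ge V\,\frac{\log(1/\lambda)-1}{\gamma}\ge\frac V{\kappa(\mu)}.\qquad∎$$

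### C. Proof of Theorem III.3

We bound a Bayes risk, so we may condition on the internal randomness of the protocol. Restrict attention to the first $k$ analytes and to $\boldsymbol\theta\in[(1-\delta)/k,\,1/k]^k$. Put
$$C_g=\frac M2\log\Big(1+\frac s{kM}\sum_{n\le k}\|\boldsymbol\phi_n^{(g)}\|_2^2\Big).$$
Condition (2) and concavity give $\sum_gC_g\le GC$. By the Gaussian channel capacity bound, a droplet in group $g$ with rates at most $\tau/k$ and noise variance $\tau/s$ has $I(\mathbf x;\mathbf y)\le C_g$.

*A fixed subspace.* Let $\mu=GC/k$, $\tau_0=k\mu$ and $\lambda_0=(1-\delta)\mu$. In each group, consider a reference droplet with all rates equal to $\lambda_0$ and noise variance $\tau_0/s$. Let $\mathbf H_g$ and $\mathbf Q_g$ be its matrices in (4). Proposition III.2 gives $\operatorname{tr}\mathbf H_g\le\kappa C_g/\lambda_0$.

Let $\mathcal V$ consist of the vectors that, for every $g$, lie in $\mathcal N(\boldsymbol\Phi^{(g)})$ and are orthogonal to the eigenvectors of $\mathbf H_g$ with eigenvalue above $\delta$. Then
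$$\dim\mathcal V\ge k-GM-\sum_g\frac{\kappa C_g}{\delta\lambda_0}\ge k-GM-\frac{\kappa k}{\delta(1-\delta)}.\tag{5}$$
This subspace depends on neither $\boldsymbol\theta$ nor the loads. Let $(\mathbf u_i)$ be an orthonormal basis of it.

*Information at an arbitrary load.* Let $\mathbf F=\tau^2\mathcal I(\tau\boldsymbol\theta,\tau/s)$ for a droplet in group $g$. We claim that, for all $\tau>0$,
$$\sum_i\mathbf u_i^\top\mathbf F\mathbf u_i\le\frac{k^2\kappa C_g}{(1-\delta)^3}.\tag{6}$$
If $\tau\le\tau_0$, all rates are at most $\mu$, and Proposition III.2 gives
$$\operatorname{tr}\mathbf F=\sum_n\frac{(\boldsymbol\Lambda-\mathbf W)_{nn}}{\theta_n^2}\le\frac{k^2\kappa C_g}{(1-\delta)^2}.$$
If $\tau>\tau_0$, compare with the reference droplet using Theorem III.1 and $\rho=\tau_0/\tau$. This is allowed because $\lambda_0\le\tau_0\theta_n$. For $\mathbf u\in\mathcal V$, the theorem and (4) give
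$$\mathbf u^\top\mathbf F\mathbf u\le\tau_0^2\,\mathbf u^\top\mathbf Q_g\mathbf u\le\frac{\tau_0^2}{(1-\delta)\lambda_0}\,\mathbf u^\top\mathbf H_g\mathbf u.$$
Summing over the basis proves (6).

*The van Trees argument.* Give the $\theta_n$ independent squared-cosine priors on their intervals. This prior has Fisher information $(4\pi^2k^2/\delta^2)\mathbf I$. We may clip $\widehat{\boldsymbol\theta}$ to the cube. Let $S_i$ be the derivative along $\mathbf u_i$ of the log joint density of $\boldsymbol\theta$ and the data.

Each load is a function of earlier measurements, so the scores of successive droplets are martingale differences given $\boldsymbol\theta$. Each group reads $D/G$ droplets, so (6) gives
$$\sum_i\mathbb ES_i^2\le\frac{k^2\kappa DC}{(1-\delta)^3}+\frac{4\pi^2k^3}{\delta^2}.$$
Integration by parts gives $\mathbb E[\mathbf u_i^\top(\widehat{\boldsymbol\theta}-\boldsymbol\theta)S_i]=1$. By Cauchy–Schwarz,
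$$(\dim\mathcal V)^2\le\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\ \sum_i\mathbb ES_i^2.$$
Together with (5), this proves the bound. The asymptotic statement follows from $\kappa=(1+o(1))/L\to0$, by taking the limit with $\delta$ fixed and then letting $\delta\to0$. ∎

If all loads are at most one, the same argument with $\mathcal V=\mathbb R^k$ and $\mathcal I\preceq\boldsymbol\Lambda^{-1}$ gives risk at least $\big(D/(1-\delta)+4\pi^2k/\delta^2\big)^{-1}$. This is the bound used in Section III-D.

### D. Proof of Theorem III.4

Fix $\eta$, then take $A$ large in terms of $a$ and $\eta$, and then take $k$ large. The letter $K$ denotes constants depending only on $a$ and $\eta$. All estimates are uniform in $\boldsymbol\theta\in\Theta$. Write $\mathcal S=\operatorname{supp}\boldsymbol\theta$, $\bar\tau=\tau/B$ and $T=\tau D'$.

We have $A\log k\le c\le A\log k+c_0$. Either $m=1$, or $c\le2A\log k=o(C)$. In both cases $Bc=(1-o(1))GC$. Consequently,
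$$\tau\le k,\qquad\frac{A\beta}2\le\bar\tau\le A\beta+c_0,\qquad T=(1-8\eta-o(1))\frac{DC}L\le k^{a+1}.\tag{7}$$
Also, $D'=(DC/k)e^L\gg\log k$ by (3). Each group therefore has at least $(1-3\eta)D'$ level-0 droplets.

A nonzero entry contributes at most $w_{\max}=(2a+5)\log k$ to any cost. We require $\eta A\ge3a+5$, so that $w_{\max}\le\eta c$. Below, $\mathbf x$ denotes the counts of a droplet restricted to the analytes of one block.

**Lemma A.3 (Exact Decoding).** *With probability $1-o(1/(NT))$, the following holds for every droplet, every block it is read by, and every list $\mathcal L\subseteq\mathcal S$. The decoder returns $\mathbf x$ if $\ell_{\mathcal L}(\mathbf x)\le(1-2\eta)c$, and an erasure otherwise.*

*Proof.* Suppose a block has at most $2k/B$ listed analytes. Since $\sum_{z\ge1}(1+z)^{-2}<1$, its number of candidates is at most
$$e^{(1-2\eta)c}\prod_{n\text{ in the block}}(1+e^{-w_n})\le\exp\Big((1-2\eta)c+\frac{2k}Be^{-(1+\eta)L}+1\Big)=e^{(1-2\eta+o(1))c}.\tag{8}$$
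The last step uses $ke^{-L}=GC$ and $L\to\infty$. We exclude four events.

1. Some block has more than $2k/B$ members of $\mathcal S$. By Chernoff's bound, this has probability at most $Be^{-k/(3B)}\le ke^{-c/3}$.
2. Some count exceeds $k^2$. This has probability at most $De^{-k^2+2k}$.
3. The noise on some block of some droplet has squared norm above $4c\tau/s$. For each block of each droplet, the probability is at most $P(\chi^2_m>4c)\le2^{m/2}e^{-c}\le e^{-c/2}$.
4. On some block of some droplet, an $\mathcal S$-candidate $\mathbf z\ne\mathbf x$ has $\|\boldsymbol\Phi(\mathbf z-\mathbf x)\|_2^2\le16c\tau/s$.

For the fourth event, condition on the counts and on an assignment $h$ outside the first event. Since $\mathbf z-\mathbf x$ is a nonzero integer vector, the $m$ coordinates of $\boldsymbol\Phi(\mathbf z-\mathbf x)$ are independent with densities at most $B^{-1/2}$. A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$. The probability for a given $\mathbf z$ is therefore at most
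$$(32\pi e\,c_0\bar\tau/s)^{m/2}=e^{-(1-o(1))c},$$
because $\log(c_0\bar\tau)=o(\log s)$ by (3) and (7). By (8), the union over candidates has probability at most $e^{-\eta c}$.

There are at most $DM\le k^{a+1}$ blocks to decode. The total failure probability is thus $O(k^{a+1-\eta A})=o(1/(NT))$.

Outside the four events, $\mathbf x$ passes the residual test and no other $\mathcal S$-candidate does. Every $\mathcal L$-candidate is an $\mathcal S$-candidate, since $\ell_{\mathcal L}\ge\ell_{\mathcal S}$. ∎

Define an *ideal estimator* from the true counts as follows. Its list $\mathcal L^*$ is the union of the supports of the pilot block vectors with $\ell_\emptyset(\mathbf x)\le(1-2\eta)c$. It accepts a non-pilot droplet for $n$ exactly when $\ell_{\mathcal L^*}(\mathbf x^{-n})\le(1-3\eta)c$ on block $h(n)$. Since $w_{\max}\le\eta c$, it agrees with Algorithm 1 on the event in Lemma A.3. Squared errors are at most $N$, so the two risks differ by $o(1/T)$.

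Fix $n$ and condition on $h(n)$. Let $q_j$ be the probability that the ideal estimator rejects a given level-$j$ droplet of the corresponding group for $n$. Put
$$r=\Big\lfloor\frac c{2w_{\max}}\Big\rfloor-2,\qquad K_1=4e(2a+5).$$
For large $A$ we have $r\ge c/(4w_{\max})\ge a+6$.

**Lemma A.4 (Rejection Probabilities).** *We have $q_j\le(K_1\beta2^{-j})^r$ for $j\ge1$, and $q_0\le K/(A\beta^4)$.*

*Proof.* In a droplet of load $\tau'$, the events $\{h(i)=h(n),\ x_i\ge1\}$ for $i\ne n$ are independent, and their probabilities sum to at most $\tau'/B$. The probability that at least $r$ occur is at most
$$\frac{(\tau'/B)^r}{r!}\le\Big(\frac{K_1\beta\tau'}{\tau}\Big)^r.\tag{9}$$
A vector with at most $r+2$ nonzero entries costs at most $c/2$ under every list. This proves the first claim.

For a level-0 droplet, let $U$ be the number of distinct unlisted analytes other than $n$ that are present in the block. Then
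$$\ell_{\mathcal L^*}(\mathbf x^{-n})\le\ell_{\mathcal S}(\mathbf x^{-n})+2U\log N.\tag{10}$$

*The first term.* Put $w=(1+\eta)L+\log4\le(1+2\eta)L$ and $t=\eta/w\le1/2$. Concavity gives, for $x\ge1$,
$$e^{t(1+\eta)L}(1+x)^{2t}-1\le x(e^\eta-1).$$
The summands of $\ell_{\mathcal S}(\mathbf x^{-n})$ are independent, so
$$\mathbb Ee^{t\ell_{\mathcal S}(\mathbf x^{-n})}\le e^{\bar\tau(\eta+\eta^2)}.$$
Since $(1+2\eta)^2(1-8\eta)\le1-4\eta$, we have $t(1-4\eta)c\ge\eta(1+2\eta)\bar\tau$. Markov's inequality and (7) give
$$P\big(\ell_{\mathcal S}(\mathbf x^{-n})>(1-4\eta)c\big)\le e^{-\eta^2\bar\tau}\le\frac K{A\beta^4}.$$

*The second term.* Fix $i\ne n$ and condition on $h(i)=h(n)$. Call a pilot droplet of this group *light* if fewer than $r$ distinct analytes other than $i$ and $n$ are present in the block. By (9) and Markov's inequality, at least half the pilot droplets are light, except with probability at most
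$$2\big(K_1/(A\beta)\big)^r\le K/(A\beta^5).$$
Lightness is independent of the counts of $i$, and $i$ is listed if it appears in a light droplet. Therefore
$$P\big(i\notin\mathcal L^*\mid h(i)=h(n)\big)\le\frac K{A\beta^5}+\exp\Big(-\frac{\theta_i\eta T}{2A\beta^2}\Big).$$
The level-0 counts are independent of $h$ and of the pilot counts. Sum over the at most $k$ members of $\mathcal S$, using $\theta e^{-\theta u}\le1/(eu)$:
$$\mathbb EU\le\bar\tau\Big(\frac K{A\beta^5}+\frac{A\beta^2k}{\eta T}\Big)\le\frac{K\bar\tau}{A\beta^5}.$$
The last step holds because $T\gg k\beta^7$. Since $\bar\tau\log N\le a\beta c$, Markov's inequality gives $P(2U\log N>\eta c)\le K/(A\beta^4)$. The bound on $q_0$ now follows from (10). ∎

*Completing the proof.* Let $T_n$ be the total load that the ideal estimator accepts for $n$. Acceptance does not depend on the non-pilot counts of analyte $n$. Given $h$, the pilot counts and the counts of all other analytes, the numerator of $\widehat\theta_n$ is therefore exactly $\mathrm{Poisson}(\theta_nT_n)$. The conditional squared error is at most
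$$\theta_n\min\{2,\,1/T_n\}.$$
The bound $2\theta_n$ holds because clipping gives $(\widehat\theta_n-\theta_n)^2\le\widehat\theta_n+\theta_n$.

Apply Markov's inequality to the number of rejections at each level:
$$P\big(T_n<(1-4\eta)T\big)\le\frac{q_0}\eta,\qquad P\big(T_n<\eta4^{-j}T/2\big)\le2q_j\quad(1\le j\le J).$$
Let $j_1=\lceil\log_2(K_1\beta)\rceil<J$, so that $q_j\le2^{-r(j-j_1)}$ for $j\ge j_1$. For $j_1<j\le J$, let $\mathcal E_j$ be the event that $T_n<(1-4\eta)T$ and that $j$ is the first index above $j_1$ with $T_n\ge\eta4^{-j}T/2$. Since $r\ge6$,
$$P(\mathcal E_j)\le\min\Big\{\frac{q_0}\eta,\ 2\cdot2^{-r(j-1-j_1)}\Big\}\le K\sqrt{q_0}\;8^{-(j-1-j_1)}.$$
Hence
$$\mathbb E\min\{2,1/T_n\}\le\frac1{(1-4\eta)T}+\sum_{j=j_1+1}^J\frac{2\cdot4^j}{\eta T}P(\mathcal E_j)+4q_J\le\frac1{(1-4\eta)T}+\frac{K\beta^2\sqrt{q_0}}T+4q_J.$$
Lemma A.4 gives $\beta^2\sqrt{q_0}\le K/\sqrt A$ and $q_J\le(K_1\beta/k)^r=o(1/T)$. Sum over $n$ using $\sum_n\theta_n\le1$, and apply (7). The risk of Algorithm 1 is at most
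$$\frac1{1-8\eta}\Big(\frac1{1-4\eta}+\frac K{\sqrt A}+o(1)\Big)\frac L{DC}.$$
Choosing $\eta$ small and then $A$ large gives the stated bound.

Finally, (8) shows that each decoded block has at most $e^c\le k^A\sqrt{1+s}$ candidates. The cost is nondecreasing in every coordinate, so depth-first search lists them with polynomial work per candidate. This gives the running time. ∎
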